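\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}[section]
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Pn}{\mathbb{P}_n}
\begin{document}
\title{Large deviation inadmissibility of maximum likelihood: a dimension threshold and a correction by sample quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compare maximum likelihood (ML) with all other estimators through their large deviation rate functions, at all parameter values and all error sizes at once. For analytic one-parameter models on a compact interval we prove a dichotomy. If the model lies in an exponential family of dimension at most two, ML cannot be improved at small errors, except possibly near finitely many points. In every other case there is an estimator whose rate function is nowhere smaller than that of ML, and is strictly larger at almost every small error. With $d$ parameters the critical dimension is $2d+1$. For one parameter we also find the largest possible gain at error $\varepsilon\to0$: it is $\kappa^2\varepsilon^6/72$, where $\kappa$ measures the torsion of the model. An explicit estimator attains it, and two sample quantiles already give a gain of this order.\\
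\ \\
\emph{AMS Subject Classification:} 60F10; 62F10; 62F12; 62C15.\\
\emph{Keywords:} admissibility; Bahadur efficiency; Borsuk--Ulam theorem; curved exponential family; method of quantiles.
\end{abstract}

\section{Introduction}
The probability that an estimator misses the true parameter by a fixed amount usually decays exponentially in the sample size, so estimators can be ranked by their rate functions. In (Bignozzi, Macci and Petrella 2016) this ranking is used to choose the level of a Method of Quantiles (MQ) estimator and to compare it with the Method of Moments. One estimator is preferred to another if its rate function is larger in a punctured neighborhood of the true value. In such comparisons Maximum Likelihood (ML) is the natural benchmark, and one would like to know whether anything beats it.

The classical results point to a negative answer. As the error size $\varepsilon$ tends to zero, ML attains the bound of (Bahadur 1960) at order $\varepsilon^2$, see (Fu 1973). The next terms are studied in (Fu 1982), where a large deviation counterpart of the second order efficiency of ML is obtained in terms of the curvature of (Efron 1975). In exponential families with convex parameter space ML is optimal for every $\varepsilon$, see (Kester and Kallenberg 1986).

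In curved families ML need not attain the available bounds, and in general no optimal estimator exists; see again (Kester and Kallenberg 1986), and (Akahira 2010). For location parameters, the likelihood ratio estimators of (Huber 1968), (Sievers 1978) and (Fu 1985) are optimal at one error size, to which they are tuned; see (Hayashi 2002) for non-regular families. The minimax results of (Puhalskii and Spokoiny 1998) and (van Parys and Zwart 2026) also concern a loss or an error size fixed in advance. These works leave open whether a gain over ML at one parameter value and one error size must be paid for at another.

The aim of this paper is to answer this question for smooth models with a compact parameter space $\Theta\subset\mathbb{R}^d$. We say that an estimator \emph{dominates} ML if its rate function is nowhere smaller, whatever the true parameter. Let $k\leq\infty$ be the smallest dimension of an exponential family containing the model. Our results are the following.
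\begin{itemize}
\item Let $d=1$ and let the model be analytic. If $k\geq3$, then ML is dominated, with strict inequality at almost every small error. If $k\leq2$, no dominating estimator gains at small errors, except possibly near finitely many points (Theorem \ref{th:one}). For a logistic location parameter, and for most mixture proportions, a single estimator has exponentially smaller tail probabilities than ML at every parameter value and every interior threshold (Section \ref{sec:examples}).
\item For general $d$, among models curved in every direction, a strict gain at all small errors is impossible when $k\leq2d$, and it occurs for every $k\geq2d+1$ (Theorem \ref{th:multi}).
\item For $d=1$ the largest gain is $\kappa^2\varepsilon^6/72$, and an explicit estimator attains it. Correcting ML with two sample quantiles gives a gain of the same order (Theorem \ref{th:six}).
\end{itemize}

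The mechanism is geometric. Given the true value $\theta$ and a wrong value $t$, there is a most likely way for the data to produce the ML estimate $t$. If the same data are also the most likely way to reach $t$ from a parameter on the opposite side, the estimate cannot be moved without a loss. Otherwise the data reveal the direction of the error. The first case occurs when a chord of the curve $\theta\mapsto\log p_\theta$ is parallel to the tangent at $t$. So the threshold $k=3$ reflects the fact that the mean value theorem holds for plane curves and fails for space curves. For $d>1$ the Borsuk--Ulam theorem takes its place.

The paper is organized as follows. Section \ref{sec:prel} contains preliminaries. In Section \ref{sec:general} we construct a dominating estimator and prove a converse. Section \ref{sec:dimension} gives the dimension thresholds, and Section \ref{sec:quantiles} the explicit corrections. Examples are in Section \ref{sec:examples}.

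\section{Preliminaries}\label{sec:prel}
In this section we fix the criterion of comparison and describe the rate function of ML estimators. Throughout, $X_1,X_2,\ldots$ are i.i.d., $\Pn f:=\frac1n\sum_{j\leq n}f(X_j)$, and $K(Q|P)$ is the relative entropy. The letter $C$ denotes finite constants which may change from line to line.

\subsection{Large deviations}
For the large deviation principle (LDP) and good rate functions we refer to (Dembo and Zeitouni 1998). An arbitrary estimator need not satisfy an LDP. We therefore attach to any random vectors $\{Z_n:n\geq1\}$ the \emph{lower rate function}
$$z\mapsto\lim_{\delta\downarrow0}\liminf_{n\to\infty}-\frac1n\log P(|Z_n-z|<\delta).$$
It is lower semi-continuous, and it equals the rate function when an LDP holds. By a finite covering, the large deviation upper bound holds with this function for all compact sets.

We shall use the following change of measure argument from (Bahadur 1960).

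\begin{lemma}\label{lem:change}
Let $A_n$ be events determined by $X_1,\ldots,X_n$. If they satisfy $\limsup_nQ(A_n)>0$ when the observations have law $Q$, then
$$\liminf_{n\to\infty}-\frac1n\log P(A_n)\leq K(Q|P).$$
\end{lemma}
\begin{proof}
For $r>K(Q|P)$ we have $P(A_n)\geq e^{-nr}Q(A_n\cap\{\Pn\log\frac{dQ}{dP}\leq r\})$. Now apply the law of large numbers.
\end{proof}

\subsection{ML estimators}
The next condition is assumed in the whole paper.

\begin{condition}\label{cond}
The set $\Theta\subset\mathbb{R}^d$ is compact and convex, with non-empty interior $\Theta^\circ$. For $\theta$ in an open convex set $\Theta'\supset\Theta$, the laws $P_\theta$ are distinct and have positive densities $p_\theta=e^{\ell_\theta}$ with respect to a $\sigma$-finite measure. The functions $\theta\mapsto\ell_\theta(x)$ are of class $C^4$. Their derivatives of orders $1$ to $4$ are bounded on $\Theta'$ by a measurable function $M(x)\geq1$, and $\sup_\theta E_\theta e^{cM}<\infty$ for some $c>0$. The score $\psi_t:=\nabla\ell_t$ has a non-singular covariance matrix $i(t)$ under $P_t$.
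\end{condition}

Fix $\theta_*\in\Theta$, and regard $\xi(x):=(\ell_t(x)-\ell_{\theta_*}(x))_{t\in\Theta}$ as an element of the separable Banach space $\mathbb{B}:=C^2(\Theta)$. The ML estimator $\hat\theta_n$ is any measurable maximizer on $\Theta$ of $L_n:=\Pn\xi$.

Call a law $Q$ \emph{light} if $E_Qe^{cM}<\infty$ for some $c>0$. For such a law set
$$L^Q:=E_Q\xi,\qquad J_Q(L):=\sup_{\phi\in\mathbb{B}^*}\{\phi(L)-\log E_Qe^{\phi(\xi)}\},$$
and write $J_\theta$ for $J_{P_\theta}$. The function $J_Q$ is convex and vanishes only at $L^Q$. If $dQ/dP_\theta=e^{\phi(\xi)+r}$ with $\phi\in\mathbb{B}^*$ and $r\in\mathbb{R}$, the definition gives
\begin{equation}\label{eq:tilt}
J_\theta(L)=J_Q(L)+\phi(L)+r,\qquad\mbox{and so}\qquad J_\theta(L^Q)=K(Q|P_\theta).
\end{equation}
In particular $J_\theta(L)=J_{\theta_*}(L)-L(\theta)$ is lower semi-continuous in $(\theta,L)$.

Under $P_\theta$, the sequence $\{L_n\}$ satisfies a weak LDP with rate function $J_\theta$, by Cram\'er's theorem (Theorem 6.1.3 in (Dembo and Zeitouni 1998)). It is exponentially tight, because $\|L_n\|_{C^3}\leq C\,\Pn M$ and bounded subsets of $C^3(\Theta)$ are relatively compact in $\mathbb{B}$. Hence the full LDP holds and $J_\theta$ is good.

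Results like the next one are known, see (Arcones 2006).

\begin{lemma}[LD for ML estimators]\label{lem:ML}
Under $P_\theta$, $\{\hat\theta_n\}$ satisfies the LDP with good rate function
\begin{equation}\label{eq:I}
I(\theta,t):=\min\{J_\theta(L):t\in\argmax L\}.
\end{equation}
Moreover $I$ is bounded away from zero outside every neighborhood of the diagonal of $\Theta\times\Theta$.
\end{lemma}
\begin{proof}
The set $\{(L,t):t\in\argmax L\}$ is closed and $\Theta$ is compact. This gives the upper bound and the goodness.

For the lower bound let $t\in\argmax L$ and $0<\varepsilon<1$. The function $L_\varepsilon:=(1-\varepsilon)L+\varepsilon L^{P_t}$ has the unique maximizer $t$, so all functions near it have all their maximizers near $t$. By convexity $J_\theta(L_\varepsilon)\leq(1-\varepsilon)J_\theta(L)+\varepsilon K(P_t|P_\theta)$, and we let $\varepsilon\to0$.

Finally, the choice $\phi(L)=(L(t)-L(\theta))/2$ gives $I(\theta,t)\geq-\log\int\sqrt{p_\theta p_t}$. This bound is continuous, and positive off the diagonal.
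\end{proof}

An estimator $T=\{T_n\}$ is any sequence of statistics with values in $\Theta$. We denote its lower rate function under $P_\theta$ by $I_T(\theta,\cdot)$.

\begin{definition}
An estimator $T$ \emph{dominates} ML if $I_T\geq I$ on $\Theta\times\Theta$. It is \emph{faster} at $(\theta,t)$ if $I_T(\theta,t)>I(\theta,t)$.
\end{definition}

\begin{remark}[Comparison of error probabilities]\label{rem:prob}
Let $T$ dominate ML, and let $A\subset\Theta$ be a closed set on whose interior $I(\theta,\cdot)$ has the same infimum as on $A$. Then $P_\theta(T_n\in A)\leq e^{o(n)}P_\theta(\hat\theta_n\in A)$. If $T$ is faster at all the minimizers of $I(\theta,\cdot)$ on $A$, the ratio of these two probabilities tends to zero exponentially.
\end{remark}

We say that $L\in\mathbb{B}$ is \emph{regular} if it has a unique maximizer $s(L)$, which lies in $\Theta^\circ$, and its Hessian at $s(L)$ is negative definite. Regular functions form an open set on which $s$ is continuous. If $L$ is close to a regular $L_0$, then $s(L)$ is the only critical point of $L$ near $s(L_0)$.

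\begin{definition}\label{def:regular}
A pair $(\theta,t)\in\Theta\times\Theta^\circ$ is \emph{regular} if there is a light law of the form $dQ=e^{a\cdot\psi_t+r}dP_\theta$ such that $L^Q$ is regular and $s(L^Q)=t$.
\end{definition}

In this case $E_Q\psi_t=0$, so $a$ is the unique minimizer of the strictly convex function $a\mapsto E_\theta e^{a\cdot\psi_t}$. We write $a(\theta,t)$ for $a$ and $Q_{\theta,t}$ for $Q$. This law is the $I$-projection, in the sense of (Csisz\'ar 1975), of $P_\theta$ on the laws under which $\psi_t$ is centered. Note that $a(\theta,t)=0$ only for $t=\theta$.

\begin{lemma}[The rate function at regular pairs]\label{lem:regular}
The regular pairs form an open subset of $\Theta\times\Theta^\circ$, which contains $(t,t)$ for all $t\in\Theta^\circ$. On this set $a$ and $I$ are of class $C^3$. With $Q=Q_{\theta,t}$, the unique minimizer in \eqref{eq:I} is $L^Q$, and
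$$I(\theta,t)=r=K(Q|P_\theta),\qquad\nabla_tI(\theta,t)=H\,a(\theta,t),$$
where $H:=-\nabla^2L^Q(t)$ is positive definite. Locally uniformly near the diagonal, $a(\theta,t)=t-\theta+O(|t-\theta|^2)$. Finally $\nabla_t^2I(t,t)=i(t)$.
\end{lemma}
\begin{proof}
On the diagonal take $Q=P_t$. Near a regular pair, apply the implicit function theorem to the equation $\int\psi_te^{a\cdot\psi_t+\ell_\theta}=0$. Lightness justifies three differentiations under the integral, and shows that the resulting laws are light, with $L^Q$ continuous in $(\theta,t)$. As $t$ is a critical point of $L^Q$, the nearby pairs are regular.

If $t\in\argmax L$, then $\nabla L(t)=0$ and \eqref{eq:tilt} gives $J_\theta(L)=r+J_Q(L)$. This identifies the minimum and the minimizer. Differentiating $r=-\log E_\theta e^{a\cdot\psi_t}$ and using $E_Q\psi_t=0$, we get $\nabla_tI=Ha$.

At $(\theta,a)=(t,0)$ the derivatives of the integral above with respect to $\theta$ and to $a$ both equal $i(t)$. This gives the expansion of $a$ and, since $H=i(t)$ there, the last assertion.
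\end{proof}

\section{Results for general estimators}\label{sec:general}
Here we determine where ML can be improved. For $(\theta,t)\in\Theta\times\Theta^\circ$ set
$$S(\theta,t):=\{\theta'\in\Theta:\ell_{\theta'}-\ell_\theta=b\cdot\psi_t+r\ \mbox{a.e., for some}\ b\in\mathbb{R}^d,\ r\in\mathbb{R}\}.$$
This set contains $\theta$, and it is compact because finite-dimensional spaces are closed under a.e. convergence. If $(\theta,t)$ is regular and $\theta'\in S(\theta,t)$, then $(\theta',t)$ is regular and $Q_{\theta',t}=Q_{\theta,t}$.

\begin{definition}
A regular pair $(\theta,t)$ is \emph{balanced} if the origin belongs to the convex hull of $\{a(\theta',t):\theta'\in S(\theta,t)\}$.
\end{definition}

In particular a regular pair with $t\neq\theta$ and $S(\theta,t)=\{\theta\}$ is not balanced.

\begin{theorem}[Domination of ML]\label{th:dom}
There is an estimator which dominates ML and is faster at every regular pair that is not balanced.
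\end{theorem}
\begin{proof}
\emph{Step 1: a local move.} Let $(\theta_0,t_0)$ be regular and not balanced. Put $S:=S(\theta_0,t_0)$, $Q_0:=Q_{\theta_0,t_0}$ and $L_0:=L^{Q_0}$. By separation and Lemma \ref{lem:regular} there is a unit vector $u$ with $u\cdot\nabla_tI(\theta,t_0)<0$ for all $\theta\in S$; here we use that the matrix $H$ is the same for all these $\theta$.

We claim that there are a closed ball $W$ of regular functions centered at $L_0$, and $\varepsilon_0>0$, such that $s(L)+\varepsilon u\in\Theta$ and
\begin{equation}\label{eq:move}
I(\theta,s(L)+\varepsilon u)<J_\theta(L)\quad\mbox{for all}\ \theta\in\Theta,\ L\in W,\ 0<\varepsilon\leq\varepsilon_0.
\end{equation}
By compactness it suffices to prove this for $\theta$ near a given $\theta_1\in\Theta$.

If $\theta_1\in S$, then $u\cdot\nabla_tI<0$ near $(\theta_1,t_0)$. Hence $I(\theta,s(L)+\varepsilon u)<I(\theta,s(L))\leq J_\theta(L)$.

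If $\theta_1\notin S$, the function $w:=\log(dQ_0/dP_{\theta_1})$ is not an affine function of $\psi_{t_0}$, and $|w|\leq CM$. For $(y,t)$ near $(0,t_0)$ define a law
$$dQ^{y,t}\propto e^{-yw+b(y,t)\cdot\psi_t}dQ_0,$$
where $b(y,t)$, with $b(0,t_0)=0$, is given by the implicit function theorem so that $\psi_t$ is centered. Then $L^{Q^{y,t}}$ is close to $L_0$ and has the critical point $t$, which is therefore its maximizer. By \eqref{eq:tilt},
$$I(\theta,t)\leq K(Q^{y,t}|P_\theta),$$
and the right-hand side is continuous in $(y,t,\theta)$.

At $(t,\theta)=(t_0,\theta_1)$ the right-hand side equals $K(Q^{y,t_0}|Q_0)+E_{Q^{y,t_0}}w$. The first term is $O(y^2)$. The derivative of the second at $y=0$ is minus the residual variance, under $Q_0$, of the linear regression of $w$ on $\psi_{t_0}$, and so it is negative. Fixing a small $y>0$ we obtain
$$\limsup_{(\theta,t)\to(\theta_1,t_0)}I(\theta,t)<K(Q_0|P_{\theta_1})=J_{\theta_1}(L_0).$$
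Now \eqref{eq:move} follows from the lower semi-continuity of $(\theta,L)\mapsto J_\theta(L)$.

\emph{Step 2: the estimator.} Let $\mathcal{G}$ be the set of all the functions $L_0$ arising in Step 1. Since $\mathbb{B}$ is separable, $\mathcal{G}$ is covered by the interiors $W_j^\circ$ of countably many of the balls. Let $u_j$ and $\varepsilon_j$ be the corresponding vectors and step sizes; we may assume $\varepsilon_j\leq1/j$. Define
$$T_n:=\hat\theta_n+\varepsilon_ju_j\quad\mbox{if $j$ is the first index with}\ L_n\in W_j^\circ,$$
and $T_n:=\hat\theta_n$ if there is no such index. Then $(L_n,T_n)$ belongs to $\Gamma:=\bigcup_{j\geq0}\Gamma_j$, where
\begin{align*}
\Gamma_0&:=\{(L,t):L\notin\textstyle\bigcup_jW_j^\circ,\ t\in\argmax L\},\\
\Gamma_j&:=\{(L,s(L)+\varepsilon_ju_j):L\in W_j\setminus\textstyle\bigcup_{l<j}W_l^\circ\}\quad(j\geq1).
\end{align*}
Each $\Gamma_j$ is closed, and any limit of points of $\Gamma_j$ with $j\to\infty$ lies in $\Gamma_0$. So $\Gamma$ is closed.

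\emph{Step 3: the rate function.} Since $\Gamma$ is closed and $J_\theta$ is good, the upper bound for $\{L_n\}$ gives
$$I_T(\theta,t)\geq\min\{J_\theta(L):(L,t)\in\Gamma\},$$
where $\min\emptyset=\infty$. We have $J_\theta(L)\geq I(\theta,t)$ on $\Gamma_0$ by \eqref{eq:I}, and $J_\theta(L)>I(\theta,t)$ on the other $\Gamma_j$ by \eqref{eq:move}. Thus $T$ dominates ML.

If $T$ is not faster at a regular pair $(\theta,t)$, some $(L,t)\in\Gamma_0$ has $J_\theta(L)=I(\theta,t)$. By Lemma \ref{lem:regular}, $L=L^{Q_{\theta,t}}$. As $L\notin\mathcal{G}$, the pair is balanced.
\end{proof}

The converse holds for small errors.

\begin{proposition}[No gain at balanced pairs]\label{prop:conv}
Every $t_0\in\Theta^\circ$ has a neighborhood $V$ with the following property. Let $\theta,t\in V$, and let the origin belong to the convex hull of $\{a(\theta',t):\theta'\in S(\theta,t)\cap V\}$. Then no estimator which dominates ML is faster at $(\theta,t)$.
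\end{proposition}
\begin{proof}
Take a ball $V'$ centered at $t_0$ such that all pairs in $V'\times V'$ are regular and $\nabla_t^2I$ is positive definite there. By Lemma \ref{lem:ML} we can take $V\subset V'$ so small that the supremum of $I$ on $V\times V$ is less than its infimum on $V\times(\Theta\setminus V')$.

Let $T$ dominate ML, and put $Q:=Q_{\theta,t}$. By compactness there is $\tau\in\Theta$ such that $\limsup_nQ(|T_n-\tau|<\delta)>0$ for all $\delta>0$. Lemma \ref{lem:change} gives
\begin{equation}\label{eq:chain}
I(\theta',\tau)\leq I_T(\theta',\tau)\leq K(Q|P_{\theta'})=I(\theta',t)\quad\mbox{for all}\ \theta'\in S(\theta,t).
\end{equation}
The case $\theta'=\theta$ shows that $\tau\in V'$.

By hypothesis $\sum_jw_ja(\theta_j,t)=0$ for some convex weights $w_j$ and some $\theta_j\in S(\theta,t)\cap V$. The function $\sum_jw_jI(\theta_j,\cdot)$ is strictly convex on $V'$, and its gradient at $t$ is $H\sum_jw_ja(\theta_j,t)=0$. By \eqref{eq:chain} its value at $\tau$ does not exceed its value at $t$. Hence $\tau=t$, and \eqref{eq:chain} gives $I_T(\theta,t)=I(\theta,t)$.
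\end{proof}

\section{Results on the dimension of the model}\label{sec:dimension}
Let $k\leq\infty$ be the dimension, modulo constants and null sets, of the space spanned by the functions $\ell_\theta-\ell_{\theta'}$ with $\theta,\theta'\in\Theta$. This is the smallest dimension of an exponential family containing the model.

It is convenient to use coordinates. After deleting a null set, we may assume that every $\xi(x)$ lies in the support of the law of $\xi$. Then a relation $\phi(\xi(x))=r$, with $\phi\in\mathbb{B}^*$, holds for all $x$ if it holds a.e. For each finite $m\leq k$ we can choose points $x_0,\ldots,x_m$ such that
$$\eta(\theta):=(\ell_\theta(x_j)-\ell_\theta(x_0))_{1\leq j\leq m}$$
does not map $\Theta$ into an affine hyperplane. If $\theta'\in S(\theta,t)$, then
\begin{equation}\label{eq:chord}
\eta(\theta')-\eta(\theta)\ \mbox{belongs to the range of}\ D\eta(t).
\end{equation}
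The converse is true when $m=k$, and then $\eta$ is a natural parameter.

\subsection{One-dimensional parameters}
\begin{theorem}[The threshold $k=3$]\label{th:one}
Let $d=1$, and let the functions $\theta\mapsto\ell_\theta(x)$ be real analytic on $\Theta'$.\\
(i) If $k\geq3$, there is an estimator which dominates ML and is faster at Lebesgue almost every regular pair. In particular it is faster at almost every pair in a neighborhood of the diagonal of $\Theta^\circ$.\\
(ii) If $k\leq2$, then for all but finitely many $t_0\in\Theta^\circ$ there is a neighborhood of $(t_0,t_0)$ at no point of which an estimator dominating ML can be faster.
\end{theorem}
\begin{proof}
(i) By Theorem \ref{th:dom} it suffices to show that $S(\theta,t)=\{\theta\}$ for almost every pair. Take $m=3$. The analytic curve $\eta$ lies in no plane, so $\det(\eta',\eta'',\eta''')$ has finitely many zeros in $\Theta$. If $\theta'\in S(\theta,t)$, then
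\begin{equation}\label{eq:system}
\eta(\theta')-\eta(\theta)-b\,\eta'(t)=0\quad\mbox{for some}\ b\in\mathbb{R}.
\end{equation}
Put $\Delta(\theta,\theta'):=\det(\eta'(\theta),\eta'(\theta'),\eta(\theta')-\eta(\theta))$.

At a solution of \eqref{eq:system} with $\Delta\neq0$, the Jacobian with respect to $(\theta,\theta',b)$ is non-singular. These solutions therefore form a one-dimensional manifold, whose projection on the $(\theta,t)$-plane is a null set.

Now consider the solutions with $\Delta=0$ and $\theta'\neq\theta$. Taylor's formula gives
$$\Delta(\theta,\theta+h)=-\tfrac{1}{12}h^4\det(\eta',\eta'',\eta''')(\theta)+O(h^5).$$
So, for all but finitely many $\theta$, the function $\Delta(\theta,\cdot)$ has finitely many zeros in $\Theta$. Fix such a zero $\theta'\neq\theta$. If $\theta'\in S(\theta,t)$, the coefficient $b$ in the definition of $S$ is not zero, because $P_{\theta'}\neq P_\theta$. Thus $\eta'(t)$ is a multiple of the fixed vector $\eta(\theta')-\eta(\theta)$. This can happen only for finitely many $t$, since otherwise $\eta$ would lie in a line by analyticity. Fubini's theorem completes the proof.

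(ii) If $k=1$, then $t\in S(\theta,t)$ and $a(t,t)=0$, so Proposition \ref{prop:conv} applies.

If $k=2$, take $m=2$, and let $t_0$ be different from the finitely many zeros of $\det(\eta',\eta'')$. We have $\theta'\in S(\theta,t)$ if and only if the function $\det(\eta'(t),\eta(\cdot))$ takes the same value at $\theta$ and at $\theta'$. For $t$ near $t_0$ this function is strictly convex or strictly concave on a fixed interval around $t_0$, and its critical point is $t$. Hence, if $\theta$ and $t$ are close enough to $t_0$, there is such a $\theta'\in V$ on the other side of $t$. Then $a(\theta,t)a(\theta',t)\leq0$, and Proposition \ref{prop:conv} applies again.
\end{proof}

The restriction to small errors in (ii) cannot be dropped. For large errors the point $\theta'$ may fall outside $\Theta$, and then Theorem \ref{th:dom} can give a gain.

\subsection{Multidimensional parameters}
We say that the model is \emph{curved in every direction} at $t$ if, for every $u\neq0$, the function $\nabla^2\ell_t(u,u)$ is not a.e. equal to an affine function of $\psi_t$.

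\begin{theorem}[The threshold $k=2d+1$]\label{th:multi}
(i) Let $t\in\Theta^\circ$. Assume that $k\leq2d-1$, or that $k=2d$ and the model is curved in every direction at $t$. Then there are points $\theta\neq t$, arbitrarily close to $t$, such that no estimator dominating ML is faster at $(\theta,t)$.\\
(ii) For every $d$ and every finite $k\geq2d+1$ there is a Gaussian model with these dimensions, curved in every direction, in which some estimator dominates ML and is faster at every $(\theta,t)\in\Theta\times\Theta^\circ$ with $t\neq\theta$.\\
(iii) Consider a minimal exponential family of dimension $k\geq2d+1$ and a $C^4$ map $\eta_0:\Theta'\to\mathbb{R}^k$. For almost every polynomial map $\pi:\mathbb{R}^d\to\mathbb{R}^k$ of degree at most $3$ the following holds. If the model with natural parameter $\eta_0+\pi$ satisfies Condition \ref{cond}, then some estimator dominates ML and is faster at almost every regular pair.
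\end{theorem}
\begin{proof}
(i) Take $m=k$. By Lemma \ref{lem:regular}, the map $\theta\mapsto a(\theta,t)$ has a local inverse $\vartheta(a)=t-a+O(|a|^2)$. Let $N(a)$ be the class of $\eta(\vartheta(a))-\eta(t)$ modulo the range of $D\eta(t)$, so that $N(a)\in\mathbb{R}^{k-d}$. By \eqref{eq:chord} and Proposition \ref{prop:conv} it suffices to find, for each small $r>0$, a unit vector $u$ and $y\in[0,1]$ with
$$N(ru)-N(-yru)=0.$$
If $k-d\leq d-1$, the Borsuk--Ulam theorem gives a solution with $y=1$.

Let $k-d=d$, and suppose that there is no solution. Then the left-hand side is a homotopy, indexed by $y$, of maps from the unit sphere to $\mathbb{R}^d\setminus\{0\}$. At $y=1$ the map is odd, so it has odd degree by Borsuk's theorem (see Chapter 2 in (Guillemin and Pollack 1974)). At $y=0$ it is $N(ru)=r^2B(u)+o(r^2)$, where $B(u)$ is the class of $\frac12D^2\eta(t)(u,u)$ and does not vanish by hypothesis. For small $r$ this map is homotopic to the even map $B$. The degree of an even map is even, because preimages come in antipodal pairs. This is a contradiction.

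(ii) Let $P_\theta$ be the Normal law in $\mathbb{R}^k$ with identity covariance and mean
$$\eta(\theta):=(\theta,\ |\theta|^2,\ |\theta|^2\theta),$$
completed by $\theta_1^4,\theta_1^5,\ldots$ if $k>2d+1$. The entry $|\theta|^2$ makes the model curved in every direction. Let $\Theta$ be a small closed ball centered at $0$. By Lemma \ref{lem:regular}, applied to the unit ball, all pairs in $\Theta\times\Theta^\circ$ are regular, and $|a(\theta,t)-(t-\theta)|\leq C_0|t-\theta|^2$ with $C_0$ independent of the radius. We take the radius less than $1/(2C_0)$.

Let $\theta\neq t$ and $\theta'\in S(\theta,t)$, and put $v:=\theta-t$, $v':=\theta'-t$, $r:=|v|$. Then \eqref{eq:chord} gives
$$|v'|=r,\qquad(2t\cdot v'+r^2)v'=(2t\cdot v+r^2)v.$$
If $2t\cdot v+r^2\neq0$, then $v'=\pm v$, and $v'=-v$ would force $r=0$. So $S(\theta,t)=\{\theta\}$.

If $2t\cdot v+r^2=0$, then $t\cdot v'=-r^2/2$ for all $\theta'\in S(\theta,t)$. So $t\cdot a(\theta',t)\geq r^2/2-C_0|t|r^2>0$ for all these $\theta'$. In both cases the pair is not balanced, and Theorem \ref{th:dom} applies.

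(iii) Fix $(\theta,t)$ and $\pi$. The map $\Psi(z):=|z-t|^2(z-t)$ is injective and $D\Psi(t)=0$. Consider $\eta=\eta_0+\pi+A\Psi$, where $A$ is a $k\times d$ matrix; the range of $D\eta(t)$ does not depend on $A$. For each $\theta'\neq\theta$, condition \eqref{eq:chord} confines $A$ to an affine subspace of codimension at least $k-d>d$, which depends smoothly on $\theta'$. The union of these subspaces is a null set.

By Fubini's theorem, $S(\theta,t)=\{\theta\}$ for almost every $\pi$. By Fubini's theorem again, for almost every $\pi$ this holds at almost every pair. We conclude by Theorem \ref{th:dom}.
\end{proof}

\section{Results for quantile-corrected estimators}\label{sec:quantiles}
The estimator of Theorem \ref{th:dom} is not explicit. In this section, for $d=1$, we give explicit estimators which beat ML at small errors, and we find the largest possible gain.

We use the tail exponent
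$$e_T(\theta,t):=\liminf_{n\to\infty}-\frac1n\log P_\theta(T_n\geq t)\quad\mbox{for}\ t>\theta,$$
with $\{T_n\leq t\}$ in place of $\{T_n\geq t\}$ for $t<\theta$. By Lemmas \ref{lem:ML} and \ref{lem:regular}, the tail exponent of ML is $I(\theta,t)$ for $t$ near $\theta\in\Theta^\circ$. The \emph{gain} of $T$ at $\theta$ is
$$G_T(\theta):=\liminf_{t\to\theta}\frac{e_T(\theta,t)-I(\theta,t)}{(t-\theta)^6}.$$
If $G_T(\theta)>0$, both tail probabilities of $T$ are exponentially smaller than those of ML at all small errors.

Inner products, norms and residuals of functions indexed by $t$ are taken in $L^2(P_t)$. Let $\alpha_t$ be the residual of $\partial_t^2\ell_t$ after projection on $1,\psi_t$. Let $\beta_t$ be the residual of $\partial_t^3\ell_t$ after projection on $1,\psi_t,\partial_t^2\ell_t$, and set
$$\kappa(t):=\|\beta_t\|.$$
The ratio $\|\alpha_t\|/i(t)$ is the curvature of (Efron 1975), and $\kappa(t)$ is, up to normalization, the corresponding torsion.

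We consider two choices of a statistic $D_n\in\mathbb{R}^m$ and of a vector of functions $\chi_t$.
\begin{itemize}
\item[(L)] $\chi_t:=(\alpha_t,\beta_t)$ and $D_n:=\Pn\chi_{\hat\theta_n}$. Up to a factor, the first component is the approximate ancillary of (Efron and Hinkley 1978).
\item[(Q)] The observations are real, with continuous distribution functions $F_t$, and $\lambda_1,\ldots,\lambda_m\in(0,1)$ are fixed. We set
$$D_{n,j}:=\lambda_j-F_{\hat\theta_n}(X_{[\lambda_jn]:n}),$$
where $X_{l:n}$ is the $l$-th order statistic. Thus $D_{n,j}$ measures how far ML is from solving the MQ equation at level $\lambda_j$. The function $\chi_{t,j}$ is the residual of $1\{F_t(X)\leq\lambda_j\}$ after projection on $1,\psi_t$.
\end{itemize}
Given measurable $b_1,b_2:\Theta\to\mathbb{R}^m$, we define
\begin{equation}\label{eq:T}
T_n:=\hat\theta_n+\big(b_1(\hat\theta_n)\cdot D_n\big)\big(b_2(\hat\theta_n)\cdot D_n\big),
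\end{equation}
projected on $\Theta$ if necessary.

\begin{condition}\label{cond:coef}
We have $\theta\in\Theta^\circ$ and $\alpha_\theta\neq0$. For $t$ near $\theta$, the maps $b_1,b_2$ are continuous, and $f_t:=b_1(t)\cdot\chi_t$ and $g_t:=b_2(t)\cdot\chi_t$ satisfy
$$\langle f_t,\alpha_t\rangle=\frac{1}{3i(t)},\qquad\langle g_t,\alpha_t\rangle=0,\qquad\langle g_t,\beta_t\rangle=\|g_t\|^2.$$
\end{condition}

\begin{theorem}[The exact gain over ML]\label{th:six}
(i) Under Condition \ref{cond:coef}, the estimator \eqref{eq:T} satisfies $G_T(\theta)\geq\|g_\theta\|^2/72$. In particular
$$T_n=\hat\theta_n+\left.\frac{(\Pn\alpha_t)(\Pn\beta_t)}{3\,i(t)\,\|\alpha_t\|^2}\right|_{t=\hat\theta_n}$$
(with no correction where $\alpha_t=0$) has gain at least $\kappa^2(\theta)/72$ at every $\theta\in\Theta^\circ$ with $\alpha_\theta\neq0$.\\
(ii) For any estimator $T$, there are at most countably many $\theta\in\Theta^\circ$ with $\alpha_\theta\neq0$ and $G_T(\theta)>\kappa^2(\theta)/72$.
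\end{theorem}

\begin{remark}[Two quantiles are enough]\label{rem:two}
In case (Q), let $\alpha_\theta\neq0$ and $\kappa(\theta)>0$. Since $F_\theta(X)$ determines $X$ a.s., the inner products of $1\{F_\theta(X)\leq\lambda\}$ with $\alpha_\theta$ and with $\beta_\theta$ are linearly independent functions of $\lambda$. So there are two levels at which they form a non-singular matrix, and this persists for $t$ near $\theta$.

We can then find $f_t$, and a combination $\tilde g_t$ of the $\chi_{t,j}$ with $\langle\tilde g_t,\alpha_t\rangle=0$ and $\langle\tilde g_t,\beta_t\rangle=1$. Taking $g_t:=\tilde g_t/\|\tilde g_t\|^2$ we obtain a positive gain in a neighborhood of $\theta$. In a location or scale model the same two levels work for all $\theta$.
\end{remark}

The proof rests on an expansion of the laws $Q_{\theta,s}$.

\begin{lemma}\label{lem:exp}
Let $t_0\in\Theta^\circ$ with $\alpha_{t_0}\neq0$, and let $p<\infty$. For $\theta,s$ near $t_0$ put $h:=\theta-s$ and $q:=dQ_{\theta,s}/dP_s$. Then $|\log q|\leq Ch^2M$ and
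$$q=1+\rho(\theta,s)\alpha_s+\frac{h^3}{6}\beta_s+O(h^4)\quad\mbox{in}\ L^p(P_s),$$
where $\rho(\theta,s)=h^2/2+O(|h|^3)$ is continuous.
\end{lemma}
\begin{proof}
With $a=a(\theta,s)$, Taylor's formula gives
$$\log q=(h+a)\psi_s+I(\theta,s)+\frac{h^2}{2}\partial_s^2\ell_s+\frac{h^3}{6}\partial_s^3\ell_s+O(h^4M).$$
Both $h+a$ and $I(\theta,s)$ are $O(h^2)$. This proves the first bound, and so $q-1=\log q+O(h^4)$ in $L^p(P_s)$. Now $q-1$ is orthogonal to $1$ and $\psi_s$, and we take residuals with respect to these two functions. The residual of $\partial_s^3\ell_s$ is $\beta_s$ plus a multiple of $\alpha_s$, with a coefficient continuous in $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:six}(i)]
Let $\tilde I(s,z)$ be the lower rate function of $(\hat\theta_n,D_n)$ under $P_\theta$. We use the following continuity bounds for $s,s'$ near $\theta$. In case (L), $|\chi_s-\chi_{s'}|\leq\omega(|s-s'|)M$ with $\omega(0+)=0$. In case (Q), $\sup_x|F_s(x)-F_{s'}(x)|\leq C|s-s'|$.

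Combine these with Lemma \ref{lem:ML} and with Chernoff's bound for $\Pn\chi_\theta$, for $\Pn M$ and for uniform order statistics. We see that
\begin{equation}\label{eq:cons}
P_\theta(|\hat\theta_n-\theta|+|D_n|>\delta)\ \mbox{decays exponentially for every}\ \delta>0.
\end{equation}
From now on $|s-\theta|+|z|\leq\delta$, with $\delta$ small and fixed. We write $h:=\theta-s$ and $Q:=Q_{\theta,s}$.

\emph{Step 1: a bound for $\tilde I$.} In case (L) put $Y:=\chi_s$. In case (Q) let $Y_j$ be the residual in $L^2(P_s)$ of $1\{F_s(X)\leq\lambda_j-z_j\}$ after projection on $1,\psi_s$. In both cases $|Y|\leq CM$.

Let $\varepsilon>0$ and $A<\infty$. We claim that, for small $\delta'$ and large $n$, outside an event of probability at most $e^{-An}$,
$$|\hat\theta_n-s|+|D_n-z|<\delta'\quad\mbox{implies}\quad|\Pn\psi_s|+|\Pn Y-z|\leq\varepsilon.$$
Indeed, we may assume that $\Pn M$ is bounded by a constant depending on $A$. Since $\Pn\psi_{\hat\theta_n}=0$, this settles the first term, and also case (L).

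In case (Q), $F_s(X_{[\lambda_jn]:n})$ is within $C\delta'$ of $\lambda_j-z_j$. So $\Pn1\{F_s(X)\leq\lambda_j-z_j\}$ differs from $[\lambda_jn]/n$ by at most the proportion of observations with $|F_s(X)-\lambda_j+z_j|\leq C\delta'$. The probability of this last set tends to zero with $\delta'$. Hence the proportion exceeds a given positive number only with an exponent which tends to infinity. This proves the claim.

Apply Chernoff's bound to $\Pn(a(\theta,s)\psi_s+y\cdot Y)$, and let $\varepsilon\to0$ and $A\to\infty$. For small $|y|$ we get
$$\tilde I(s,z)\geq I(\theta,s)+y\cdot z-\log E_Qe^{y\cdot Y}.$$
With $\mu:=E_QY$ this gives, uniformly in $(s,z)$,
\begin{equation}\label{eq:lin}
\tilde I(s,z)\geq I(\theta,s)+y\cdot(z-\mu)-\tfrac12\mathrm{Var}_Q(y\cdot Y)-C|y|^3.
\end{equation}
Taking for $y$ a small multiple of $z-\mu$, we obtain
\begin{equation}\label{eq:quad}
|z-\mu|^2\leq C\big(\tilde I(s,z)-I(\theta,s)\big).
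\end{equation}

By Lemma \ref{lem:exp}, $\mu=\langle Y,q-1\rangle=O(h^2)$. In case (Q), up to an affine function of $\psi_s$, the difference $Y_j-\chi_{s,j}$ is plus or minus the indicator of a set of probability $|z_j|$. By H\"older's inequality, in both cases
\begin{equation}\label{eq:mu}
\mu=\rho(\theta,s)\langle\chi_s,\alpha_s\rangle+\frac{h^3}{6}\langle\chi_s,\beta_s\rangle+O(h^4+h^2|z|^{3/4}).
\end{equation}

\emph{Step 2: the gain.} Put $u:=b_1(s)\cdot z$, $v:=b_2(s)\cdot z$, $\tau:=s+uv$ and $\sigma:=\|g_\theta\|$. We show that, uniformly as $\tau\to\theta$ with $\tau\neq\theta$,
\begin{equation}\label{eq:goal}
\tilde I(s,z)\geq I(\theta,\tau)+\big(\sigma^2/72-o(1)\big)(\tau-\theta)^6.
\end{equation}
We may assume that $\tilde I(s,z)\leq I(\theta,\tau)+\sigma^2(\tau-\theta)^6$. By Lemma \ref{lem:regular},
\begin{equation}\label{eq:shift}
I(\theta,\tau)-I(\theta,s)=-i(s)\,h\,uv+O(h^2|uv|+|uv|^2).
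\end{equation}
So \eqref{eq:quad} gives $|z-\mu|^2\leq C(|h||z|^2+|z|^4+h^6)$. Since $\mu=O(h^2)$ and $\delta$ is small, it follows that $z=O(h^2)$. Consequently $\tau-\theta=-h+O(h^4)$, $h\to0$, and $z-\mu=O(|h|^{5/2})$.

Now \eqref{eq:mu} and Condition \ref{cond:coef} yield
$$u=\frac{h^2}{6\,i(s)}(1+o(1)),\qquad b_2(s)\cdot\mu=\frac{\sigma^2h^3}{6}+o(h^3).$$
Thus the right-hand side of \eqref{eq:shift} is $-\frac16h^3v(1+o(1))$. Using \eqref{eq:quad} once more, we get $(v-b_2(s)\cdot\mu)^2\leq C(|h|^3|v|+h^6)$, and therefore $v=O(|h|^3)$.

Finally take $y=-h^3b_2(s)/6$ in \eqref{eq:lin}. Since $\mathrm{Var}_Q(b_2(s)\cdot Y)\to\sigma^2$,
$$\tilde I(s,z)\geq I(\theta,s)-\frac{h^3v}{6}+\frac{\sigma^2h^6}{36}-\frac{\sigma^2h^6}{72}+o(h^6)
=I(\theta,\tau)+\frac{\sigma^2h^6}{72}+o(h^6).$$
This proves \eqref{eq:goal}.

\emph{Step 3: the tails.} On the compact set $|s-\theta|+|z|\leq\delta$, the estimator is the continuous function $\tau$ of $(\hat\theta_n,D_n)$. By \eqref{eq:cons}, the complement of this set, and the points where $\tau$ is outside a fixed neighborhood of $\theta$, have a positive exponent. They are therefore negligible as $t\to\theta$. For every real $c$, the function $I(\theta,\tau)+c(\tau-\theta)^6$ increases as $\tau$ moves away from $\theta$ in a small neighborhood. So the upper bound for compact sets and \eqref{eq:goal} give $G_T(\theta)\geq\sigma^2/72$.

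For the last assertion take case (L), with $f_t=\alpha_t/(3i(t)\|\alpha_t\|^2)$ and $g_t=\beta_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:six}(ii)]
Let $\alpha_{t_0}\neq0$, and let $\theta_1<\theta_2$ tend to $t_0$, with $\theta_2-\theta_1=2h$. By the intermediate value theorem there is $s\in(\theta_1,\theta_2)$ with $\rho(\theta_1,s)=\rho(\theta_2,s)$. Then $|\theta_j-s|=h+O(h^2)$ for $j=1,2$. Writing $Q_j:=Q_{\theta_j,s}$ and $q_j:=dQ_j/dP_s$, Lemma \ref{lem:exp} gives
$$q_2-q_1=\frac{h^3}{3}\beta_s+O(h^4)$$
in every $L^p(P_s)$.

Let $Q:=(Q_1+Q_2)/2$. Since $E_Q\psi_s=0$, we have $K(Q|P_{\theta_j})=I(\theta_j,s)+K(Q|Q_j)$. Apply the inequality $(1+x)\log(1+x)\leq x+x^2/2+|x|^3$ to
$$x=\frac{dQ}{dQ_j}-1=\pm\frac{q_2-q_1}{2q_j}.$$
As $|\log q_j|\leq Ch^2M$, we obtain $K(Q|Q_j)\leq\kappa^2(t_0)h^6/72+o(h^6)$.

One of the events $\{T_n\geq s\}$ and $\{T_n\leq s\}$ has $Q$-probability at least $1/2$ for infinitely many $n$. By Lemma \ref{lem:change}, for $j=1$ or for $j=2$,
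\begin{equation}\label{eq:two}
e_T(\theta_j,s)\leq I(\theta_j,s)+\big(\kappa^2(t_0)/72+o(1)\big)(s-\theta_j)^6.
\end{equation}

Let $A_l$ be the set of $\theta\in\Theta^\circ$ with $\alpha_\theta\neq0$ such that the ratio defining $G_T(\theta)$ is at least $\kappa^2(\theta)/72+1/l$ whenever $0<|t-\theta|<1/l$. By \eqref{eq:two} and the continuity of $\kappa$ near $t_0$, every point $t_0$ of $A_l$ is isolated in $A_l$. So each $A_l$ is countable, and their union contains the set in the statement.
\end{proof}

\begin{remark}[Scope of the results]
Theorem \ref{th:six}(i) also applies to ML on a non-compact interval, provided that ML is exponentially consistent. In that case the restriction to a compact neighborhood of $\theta$ changes the estimator only on an event with a positive exponent.

We do not claim that \eqref{eq:T} dominates ML at large errors, and our proof of Theorem \ref{th:dom} does use the compactness of $\Theta$. All the comparisons are on the exponential scale at fixed error sizes. They do not conflict with the efficiency of ML for errors of order $n^{-1/2}$.
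\end{remark}

\section{Examples}\label{sec:examples}
In all the examples $\Theta$ is any compact convex subset, with non-empty interior, of the natural open parameter set. We first note a simple criterion. Suppose that $d=1$, that $M$ is bounded and that $\partial_t^2\ell_t<0$ on a set of positive measure, with $\partial_t^2\ell_t\leq0$ everywhere. Then every pair in $\Theta\times\Theta^\circ$ is regular, and $I(\theta,\cdot)$ is strictly monotone on each side of $\theta$.

If moreover $S(\theta,t)=\{\theta\}$ for all pairs, Theorem \ref{th:dom} and Remark \ref{rem:prob} give a single estimator such that, for all $\theta\in\Theta$ and $t\in\Theta^\circ$,
\begin{equation}\label{eq:all}
\frac{P_\theta(T_n\geq t)}{P_\theta(\hat\theta_n\geq t)}\to0\ \ (t>\theta),\qquad
\frac{P_\theta(T_n\leq t)}{P_\theta(\hat\theta_n\leq t)}\to0\ \ (t<\theta)
\end{equation}
exponentially fast.

\begin{example}[Logistic location parameter]
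Let $F_\theta(x):=1/(1+e^{-(x-\theta)})$. The score is a rational function of $e^x$. For $\theta'\neq\theta$, the difference $\ell_{\theta'}-\ell_\theta$ is the logarithm of a non-constant rational function of $e^x$, so it is not rational. Hence $S(\theta,t)=\{\theta\}$, and \eqref{eq:all} holds.

Under $P_t$ the score $U:=\psi_t=2F_t(X)-1$ is uniform on $(-1,1)$, and
$$i(t)=\tfrac13,\qquad\alpha_t=\tfrac12(U^2-\tfrac13),\qquad\beta_t=\tfrac12(U^3-\tfrac35U),\qquad\kappa^2=\tfrac{1}{175}.$$
So the largest gain is $1/12600$.

Now use the levels $(\lambda_1,\lambda_2,\lambda_3)=(\frac14,\frac12,\frac34)$. The inner products of the $\chi_{t,j}$ with $\alpha_t$ are $\frac1{32},0,-\frac1{32}$. Moreover $\langle\chi_{t,2},\beta_t\rangle=\frac1{80}$ and $\|\chi_{t,2}\|^2=\frac1{16}$. Condition \ref{cond:coef} holds with $f_t=16(\chi_{t,1}-\chi_{t,3})$ and $g_t=\chi_{t,2}/5$. Therefore the correction by the three sample quartiles
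$$T_n=\hat\theta_n+\frac{16}{5}\,(D_{n,1}-D_{n,3})\,D_{n,2}$$
has gain at least $1/28800$ at every $\theta\in\Theta^\circ$. This is $7/16$ of the largest gain.
\end{example}

\begin{example}[Cauchy location and scale parameters]
Let the unknown parameter be the location, the scale, or both. The scores are rational in $x$ and the log-likelihood ratios are not, so $S(\theta,t)=\{\theta\}$. Thus some estimator dominates ML and is faster at every regular pair off the diagonal.

For the location parameter with unit scale, put $X-t=\tan(\varphi/2)$, so that $\varphi$ is uniform on $(-\pi,\pi)$. Then
$$\psi_t=\sin\varphi,\qquad\alpha_t=-\cos\varphi-\tfrac12\cos2\varphi,\qquad\beta_t=-\tfrac32\sin2\varphi-\tfrac12\sin3\varphi.$$
Hence $\kappa^2=5/4$, and the largest gain is $5/288$.
\end{example}

\begin{example}[Mixture proportion]
Let $p_\theta:=(1-\theta)p+\theta\tilde p$ for $\theta\in(0,1)$, where $p\neq\tilde p$ are positive densities, and put $z:=\tilde p/p-1$. If $z$ takes at most three values, then $k\leq2$ and Theorem \ref{th:one}(ii) applies.

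Otherwise \eqref{eq:all} holds. Indeed, for $\theta'\neq\theta$ consider the function
$$z\mapsto\log\frac{1+\theta'z}{1+\theta z}-\frac{bz}{1+tz}.$$
Its derivative vanishes only at the zeros of $(\theta'-\theta)(1+tz)^2-b(1+\theta z)(1+\theta'z)$, which is a non-zero polynomial of degree at most two. So the function cannot take the same value at four points, and $S(\theta,t)=\{\theta\}$.
\end{example}

\begin{example}[Models with $k\leq2$]
Among the models of (Bignozzi, Macci and Petrella 2016), the Weibull scale, Normal location and Gumbel location models have $k=1$. The Normal scale model $F_\theta(x)=\Phi(x/\theta-\nu)$, with known $\nu\neq0$, has $k=2$. It is curved, so it is not covered by the optimality theorem for exponential families. Nevertheless, by Theorem \ref{th:one}(ii), ML cannot be improved at small errors; there are no exceptional points, because the natural parameter describes a parabola.
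\end{example}

\end{document}
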